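\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\mybeginproof}{\noindent\emph{Proof: }}
\newcommand{\myendproof}{\hfill$\blacksquare$\smallskip}
\newcommand{\act}{\mathbb{A}}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\Vf}{V_{\operatorname{frac}}}
\newcommand{\Cf}{C_{\operatorname{frac}}}

\begin{document}

\title{Deleting One Bit: A Short Proof of the\\
Active Set Bound for LP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimakis and Wainwright showed that, for regular $(\alpha,\delta)$-expander
codes with $\delta>\frac12$, a fractional vertex of the linear programming
(LP) decoding polytope has fewer active constraints than a codeword, by a
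margin linear in the blocklength $n$. We give a short proof that uses no
polyhedral theory. We delete one fractional bit from a check and rewrite
the inequalities of that check in terms of the remaining bits. Both local
facts needed for the theorem can then be read off from one formula, and an
edge count completes the argument. We recover the original bound, with a
slightly better constant, when $\alpha n$ is an integer, as the original
proof tacitly assumes. We also recover it for arbitrary $\alpha n$ above an
explicit constant. An example of length eight shows that some such proviso
is necessary.
\end{abstract}

\section{Introduction}

Low-density parity check codes~\cite{Gallager} can be decoded by optimizing
a linear function over a relaxation $\Poly$ of the convex hull of the code,
a method due to Feldman et al.~\cite{Feldman}. The method can return a
non-integral vertex of $\Poly$, so it is useful to know how such vertices
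differ from codewords. The main theorem of Dimakis and
Wainwright~\cite[Thm.~1]{DW} gives one answer: in a regular code with enough
expansion, they meet fewer of the defining inequalities with equality. This
gap underlies the analysis of the facet-guessing decoder in that paper.

\myparagraph{Previous work:} The theorem rests on two facts about a check
adjacent to a fractional bit. Such a check has a second fractional neighbor,
and at most two of its inequalities are active. The proof in~\cite{DW},
retained in the longer version~\cite{DGW}, obtains both from the theorem
that the inequalities of a check describe the convex hull of its local
codewords~\cite{Jeroslow,Feldman}. For the second fact, it passes to a face
of this hull, selects two vertices of the face, and counts the inequalities
they share. The fractional support is bounded by an iterative argument, and
codewords are treated through the symmetry of $\Poly$.

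Axvig~\cite{Axvig} proved both local facts directly. His Lemma III.5 gives
the first by a short parity argument. His Lemma III.3 gives the second,
together with a description of the case of two active inequalities, by
sorting the coordinates relative to $\frac12$ and finding the tightest
inequalities case by case. Taghavi and Siegel~\cite[Thm.~1]{TS} showed, by
adding two inequalities, that a point of the unit cube violates at most one
inequality of each check.

\myparagraph{Our contributions:} We derive both local facts from a single
rewriting of the constraints, equation~\eqref{EqnDelete} below. Its
right-hand side lies strictly between $0$ and $1$. The lower bound gives
the first fact, and the upper bound gives the second. The whole proof
consists of this lemma and two counts. It needs no convex hulls, faces,
symmetry, iteration or sorting, and it invokes no outside result.

The local facts themselves are not new, and several steps have precedents.
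Our deduction of the first fact is in substance the parity argument
of~\cite[Lemma III.5]{Axvig}. Our use of the triangle inequality is akin
to~\cite[Thm.~1]{TS} and~\cite[Lemma 4]{DW}. The edge count is that of
Sipser and Spielman~\cite{SS}, in the form known to give minimum distance
$2\delta\alpha n$ (see~\cite{Viderman} and the account in~\cite{CCLO}).

We also make a rounding issue explicit. The proof in~\cite{DW} needs a set
of exactly $\alpha n$ bits, and Section~\ref{SecRound} shows that the bound
printed there can fail when $\alpha n$ is small and not an integer. We
therefore work with $\lfloor\alpha n\rfloor$, and deduce the printed bound
whenever $\alpha n$ is an integer or is sufficiently large.

\section{Background}

Fix a parity check matrix with $n$ columns (bits), each of weight
$d_v\ge1$, and $m$ rows (checks), each of weight $d_c$. We call this a
$(d_v,d_c)$ code, and assume that $R=1-m/n$ lies in $(0,1)$. Since
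$nd_v=md_c$, we have $d_c\ge2$. We write $N(\cdot)$ for neighborhoods in
the bipartite graph of bits and checks.

\myparagraph{Relaxed polytope:} A \emph{forbidden sequence} of a check $c$
is a word $f\in\{0,1\}^{N(c)}$ of odd weight. The polytope $\Poly$ is
defined by the $2n$ \emph{box inequalities} $0\le x_i\le1$, together with
one \emph{forbidden set inequality}
\begin{equation}
\label{EqnForbid}
\sum_{i\in N(c)}|x_i-f_i|\;\ge\;1
\end{equation}
for each check $c$ and each of its forbidden sequences $f$. Here
$|x_i-f_i|$ stands for $x_i$ if $f_i=0$ and for $1-x_i$ if $f_i=1$, so the
constraint is linear. A binary vector satisfies the inequalities of $c$
exactly when it has even weight on $N(c)$. Hence the integral points of
$\Poly$ are the codewords.

\myparagraph{Pseudocodewords and active sets:} A \emph{fractional
pseudocodeword} is a non-integral vertex of $\Poly$. For $x\in\Poly$, the
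\emph{active set} $\act(x)$ consists of those inequalities in the list
above that are tight at $x$.

\section{Structure of the relaxed polytope}

\begin{definition}
Let $\alpha,\delta>0$. A $(d_v,d_c)$ code is an
\emph{$(\alpha,\delta)$-expander} if each set $S$ of at most $\alpha n$
bits has at least $\delta d_v|S|$ neighboring checks. Throughout, we put
$k=\lfloor\alpha n\rfloor$.
\end{definition}

\subsection{Fractional support of pseudocodewords}

\begin{definition}
For $x\in\Poly$, let $\Vf=\{i:0<x_i<1\}$ be its set of fractional bits,
and let $\Cf=N(\Vf)$.
\end{definition}

\begin{proposition}
\label{PropSupport}
In an $(\alpha,\delta)$-expander with $\delta>\frac12$, every non-integral
$x\in\Poly$ satisfies
\[
|\Cf|\ge\delta d_vk\qquad\text{and}\qquad|\Vf|\ge2\delta k.
\]
\end{proposition}

\mybeginproof We use the following lemma, which needs no expansion. Its
second part is for the next subsection.

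\begin{lemma}
\label{LemDelete}
Let $x\in\Poly$, and let $c$ be a check adjacent to a fractional bit $i$.
Then (a) $c$ is adjacent to another fractional bit, and (b) at most two
forbidden set inequalities of $c$ are active at $x$.
\end{lemma}

\mybeginproof Let $y$ be the restriction of $x$ to $N(c)\setminus\{i\}$.
Each binary word $u$ on these positions extends to exactly one forbidden
sequence, with $f_i=1$ if $u$ has even weight and $f_i=0$ otherwise. The
inequalities~\eqref{EqnForbid} of $c$ thus read, one for each $u$,
\begin{equation}
\label{EqnDelete}
\|y-u\|_1\;\ge\;
\begin{cases}
x_i & \text{if $u$ has even weight,}\\
1-x_i & \text{if $u$ has odd weight.}
\end{cases}
\end{equation}
The right-hand side is positive, so $y$ is not a binary word. This is (a).
The right-hand side is also less than $1$, so if~\eqref{EqnDelete} is tight
for both $u$ and $u'$, then $\|u-u'\|_1<2$ by the triangle inequality.
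Distinct words of equal parity are at distance at least $2$. Hence at most
one word of each parity is tight, which is (b).
\myendproof

Now count the $d_v|\Vf|$ edges leaving $\Vf$. By part (a), each check in
$\Cf$ receives at least two of them. Applying expansion to a subset of
$\Vf$ of size $\min\{|\Vf|,k\}$, we get
\[
\tfrac12d_v|\Vf|\;\ge\;|\Cf|\;\ge\;\delta d_v\min\{|\Vf|,k\}.
\]
Since $\delta>\frac12$ and $\Vf\neq\emptyset$, the minimum cannot be
$|\Vf|$. So it is $k$, and both bounds follow.
\myendproof

\subsection{Sizes of active sets}

The constants of~\cite{DW} are
\begin{align*}
\gamma_{cw}&=(1-R)d_c+1,\\
\gamma_{pc}&=(1-R-\delta d_v\alpha)d_c+2\delta d_v\alpha+(1-\alpha).
\end{align*}
Setting $B=\delta d_v(d_c-2)+1$, we have $B\ge1$ and
$\gamma_{pc}=\gamma_{cw}-\alpha B<\gamma_{cw}$.

\begin{theorem}
\label{ThmMain}
In a $(d_v,d_c)$ code with $R\in(0,1)$, every codeword has exactly
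$\gamma_{cw}n$ active inequalities. If the code is an
$(\alpha,\delta)$-expander with $\delta>\frac12$, then every non-integral
$x\in\Poly$, and in particular every fractional pseudocodeword, satisfies
\begin{equation}
\label{EqnMain}
|\act(x)|\;\le\;\gamma_{cw}n-Bk-(2\delta-1)k.
\end{equation}
If, in addition, $\alpha n$ is an integer or $k\ge B/(2\delta-1)$, then
\begin{equation}
\label{EqnDW}
|\act(x)|\;\le\;\gamma_{pc}n.
\end{equation}
\end{theorem}

\mybeginproof Take any $x\in\Poly$. An integral bit has exactly one active
box inequality, and a fractional bit has none. A check outside $\Cf$ sees
a binary word of even weight. Its active inequalities correspond to the
$d_c$ words obtained by flipping one bit. A check in $\Cf$ has at most two
active inequalities, by Lemma~\ref{LemDelete}(b). As
$n+md_c=\gamma_{cw}n$, summing gives
\[
|\act(x)|\;\le\;\gamma_{cw}n-|\Vf|-(d_c-2)|\Cf|,
\]
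with equality when $\Vf$ is empty. This proves the claim for codewords.
For non-integral $x$, substituting Proposition~\ref{PropSupport}
gives~\eqref{EqnMain}. Finally, \eqref{EqnMain} implies~\eqref{EqnDW} as
soon as $(2\delta-1)k\ge B(\alpha n-k)$. This holds under either
additional hypothesis, because $0\le\alpha n-k<1$.
\myendproof

\subsection{The effect of rounding}
\label{SecRound}

The proof is now complete. The following example shows only that the
hypothesis preceding~\eqref{EqnDW} cannot simply be dropped.

Take $n=8$ and $m=4$, and let check $a\in\{1,2,3,4\}$ contain every bit
except $a$ and $a+4$. This is a $(3,6)$ code with $R=\frac12$ and
$\gamma_{cw}n=32$. For $\alpha=\frac15$ we have $k=1$, so the code is an
$(\alpha,\delta)$-expander for every $\delta\le1$. Consider
\[
x=(\tfrac12,1,1,0,\tfrac12,0,0,0).
\]
Check $1$ sees a binary word of even weight, and has six active
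inequalities. Each other check sees both coordinates equal to $\frac12$.
All its inequalities therefore hold, and the active ones come from the two
odd words that agree with $x$ on its four integral bits. With the six
active box inequalities, we get $x\in\Poly$ and $|\act(x)|=18$.

The point $x$ is a vertex. Indeed, the active box inequalities fix all
coordinates except $x_1$ and $x_5$, after which check $2$ gives
$x_1+x_5=1$ and check $4$ gives $x_1=x_5$. For $\delta=\frac34$ we have
$B=10$ and $\gamma_{pc}n=16$, so~\eqref{EqnDW} fails. For $\delta=1$, the
right-hand side of~\eqref{EqnMain} is $32-13-1=18$, so that bound is
attained.

\section{Discussion}

The active set theorem of~\cite{DW} follows from the defining inequalities
of $\Poly$ once a single fractional bit is moved to their right-hand side.
The argument never uses that $x$ is a vertex. When $\alpha n$ is an
integer, it improves the original bound by $(2\delta-1)\alpha n$, because
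the edge count yields $2\delta\alpha n$ fractional bits in place of
$\alpha n$. For fixed degrees and fixed $\alpha$ and $\delta>\frac12$, the
same slack absorbs the rounding error at all large blocklengths.

\end{document}
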